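# The Kalman Decomposition for Quantum Networks with Kerr Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the quantum Kalman decomposition from linear systems to Kerr networks. These are finite collections of oscillators with an arbitrary quadratic Hamiltonian and linear coupling to input fields, in which any of the oscillators may also carry a nonlinear polynomial in its own photon number. For every such network we determine all bounded operators whose evolution does not depend on the input. They are generated by decoherence-free modes, by commuting quantum-nondemolition quadratures, and by a finite group of symmetries that permute the nonlinear oscillators. No parameter value is exceptional. For connected passive networks with at least one nonlinear oscillator, we also solve the controllability problem with losses neglected. Given unrestricted time and amplitude, coherent drives at the ports approximate, in the strong topology, exactly the unitary operators that commute with this finite group. In particular, a lossless uniform Bose–Hubbard model on a connected graph, with nonzero hopping and interaction and one driven vertex, is universal if and only if no nontrivial automorphism of the graph fixes that vertex.

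## I. Introduction

Networks of quantum oscillators model many optical, superconducting and opto-mechanical devices. When the Hamiltonian is quadratic, their structure is well understood. Yamamoto [5] expressed decoherence-free subsystems (DFSs) and quantum-nondemolition (QND) variables in terms of controllability and observability. Zhang, Grivopoulos, Petersen and Gough [1], [2] then constructed a Kalman decomposition that respects the commutation relations; see also [3], [4]. Its uncontrollable and unobservable modes form a DFS. Its uncontrollable but observable variables form a quantum-mechanics-free subsystem (QMFS) in the sense of [6]. As is pointed out in [1], information processing needs nonlinear elements, and the linear theory is a step towards that setting.

For general Markov models, the decoherence-free algebra is described, under technical hypotheses, as the commutant of infinitely many iterated commutators [7]. It has been computed for Gaussian semigroups [8]. Finite-level systems are treated in [9], and conditions for dark modes in nonlinear bosonic models are given in [10]. Symmetries are a well-known source of noiseless subsystems [11].

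Concerning control, Gaussian operations together with a Kerr term are universal [12], and linear drives suffice for a single Kerr oscillator [13]. For networks with local access there are sufficient graph conditions [14]. Absence of graph symmetry is not in general enough for controllability of linear networks [15]. It does characterize universality for certain globally controlled qubit chains [16], but this fails for general qubit graphs [17].

To our knowledge, it has not been determined what becomes of the Kalman decomposition when the oscillators are anharmonic. The Heisenberg equations no longer close, and non-Gaussian protected observables might appear at special parameter values. We settle the question for on-site nonlinearities that are polynomials in the photon number. The answer has three features.

1) The four-block form of [1], [2] survives, with nonlinear $co$ and $\bar c\bar o$ blocks, and is found by linear algebra (Theorem 3.1).

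2) The only uncontrollable operators that this form misses come from a finite group $G$ of permutations of the nonlinear modes (Theorem 3.2). This holds for active as well as passive networks.

3) For the $co$ block of a passive network, the output determines an initial state of bounded photon number exactly up to averaging over $G$ (Theorem 4.1). If the passive network is connected and nonlinear, and losses are neglected, the drives approximate every unitary operator that commutes with $G$ (Theorem 4.2).

Section II introduces the model. Section III treats general networks and Section IV passive ones. Section V gives two applications, and Section VI concludes.

### Notation

1) The modes have annihilation operators $a_j=(q_j+ip_j)/\sqrt2$, and $*$ denotes the adjoint. We put $N_j=a_j^*a_j$ and $N=\sum_jN_j$.

2) $\mathcal H$ is the Hilbert space of the modes. $\mathcal F_R$ is the span of the number states with $N\le R$, and $\mathcal F=\bigcup_R\mathcal F_R$.

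3) $\mathcal A$ is the algebra of polynomials in the $a_j,a_j^*$, and $\mathcal A_1$ is this algebra for one mode. A *quadrature* is a real linear combination of the $q_j,p_j$. The quadratures form the space $\mathcal Q$.

4) For a one-mode operator $F$, $F(j)$ is its copy on mode $j$, and $F^\top$ is its transpose in the number basis. The one-mode matrix units are $E_{uv}=|u\rangle\langle v|$.

5) A *matrix* is an arbitrary array in the number basis. It is *finite* if it has finitely many nonzero entries. A polynomial has finitely many nonzero entries in each row and column, so it can multiply any matrix on either side. Identities that mix polynomials and bounded operators are meant in this sense.

## II. Kerr networks

A *Kerr network* has $n$ modes and Hamiltonian

$$H=H_2+\sum_{j\in K}f_j(N_j).\tag{1}$$

Here $H_2$ is any self-adjoint quadratic form in the $q_j,p_j$, and $K\subset\{1,\dots,n\}$ is the set of *Kerr modes*. Each $f_j$ is a nonzero real polynomial without constant or linear term. The coupling operators $L_1,\dots,L_m$ are complex linear combinations of quadratures. We call their real and imaginary parts the *port quadratures*. For $K=\emptyset$ this is the model of [1].

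A coherent input of amplitude $\alpha\in\mathbb C^m$ adds the term $H_\alpha=i\sum_k(\bar\alpha_kL_k-\alpha_kL_k^*)$. The operator $H+H_\alpha$ is essentially self-adjoint on $\mathcal F$, by Nelson's commutator theorem with a power of $N+1$ as comparison operator [18]. The Heisenberg generator is

$$\mathcal L_\alpha(X)=i[H+H_\alpha,X]+\sum_k\Big(L_k^*XL_k-\tfrac12L_k^*L_kX-\tfrac12XL_k^*L_k\Big).\tag{2}$$

The following well-posedness statement is of a standard type; compare [19].

**Lemma 2.1.** For bounded $X$ there is exactly one locally norm-bounded family $X_t$, $t\ge0$, with $X_0=X$ whose entries solve $\dot X_t=\mathcal L_\alpha(X_t)$. The maps $\mathcal T^\alpha_t:X\mapsto X_t$ are dual to a semigroup of quantum channels $\rho\mapsto\rho_t$, and for each positive integer $s$,

$$\operatorname{tr}\rho_t(N+1)^s\le e^{c_st}\operatorname{tr}\rho(N+1)^s.\tag{3}$$

*Proof:* Let $\rho$ be a finite density matrix. Let $\rho^R_t$ be its evolution when $H+H_\alpha$ and the $L_k$ are compressed to $\mathcal F_R$. The Kerr terms commute with $N$, so the compressed generator maps $(N+1)^s$ to a banded operator with blocks of order $N^s$. Hence (3) holds for $\rho^R_t$, with $c_s$ independent of $R$.

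Replacing the cutoff by a larger one, or removing it, changes the action of the generator on $\rho_t^R$ only through terms of norm $O(R)$ that involve the two top photon numbers. By (3), the change has trace norm $O(R^{1-s/2})$. Take $s>2$. Duhamel's formula shows that $\rho^R_t$ converges in trace norm, and the dual limit solves the entrywise equation. For any locally bounded solution, differentiating $\operatorname{tr}(\rho^R_{t-u}X_u)$ in $u$ gives $\operatorname{tr}\rho X_t=\lim_R\operatorname{tr}\rho^R_tX$. This proves uniqueness. General $\rho$ are handled by approximation. ∎

**Definition 2.1.** A bounded operator $X$ is *uncontrollable* if $\mathcal T^{\alpha_1}_{t_1}\cdots\mathcal T^{\alpha_r}_{t_r}(X)$ depends only on $t_1+\dots+t_r$. The set of these operators is denoted by $\mathcal N$.

Thus no input influences the expectation of $X$, whatever the initial state. Protection that holds only for vacuum input and special initial states is a weaker property, which we do not study.

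**Definition 2.2.** A subspace of $\mathcal Q$ is *saturated* if it is invariant under $i[H_2,\cdot]$ and under $i[N_j,\cdot]$ for all $j\in K$. The smallest saturated subspace containing the port quadratures is denoted by $W$.

Invariance under $i[N_j,\cdot]$ means that the subspace either contains $q_j,p_j$ or has no component on mode $j$. Let $K_o$ be the set of Kerr modes contained in $W$. The space $W$ is computed by at most $2n$ rounds of applying the maps above. For $K=\emptyset$ it is the space of observable variables of the linear theory.

**Definition 2.3.** Consider two networks with the same number of coupling operators, the second marked by primes. An *isomorphism* is a linear bijection $g:W'\to W$, extended complex-linearly, such that:

(i) $g$ preserves commutators, and $g([H_2',w])=[H_2,g(w)]$;

(ii) $g(L_k')=L_k$ for all $k$;

(iii) $g(a_j')=e^{i\theta_j}a_{\sigma(j)}$ for $j\in K_o'$, where $\sigma:K_o'\to K_o$ is a bijection with $f_{\sigma(j)}=f_j'$.

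The isomorphisms of a network with itself form its *symmetry group* $G$.

**Lemma 2.2.** An isomorphism is determined by $\sigma$. In particular, $G$ is a finite permutation group.

*Proof:* It suffices to consider $g\in G$ with $\sigma$ the identity. The fixed space of $g$ contains the port quadratures and is invariant under $i[H_2,\cdot]$. If a fixed $w$ has a component on a Kerr mode $j$, then
$$0\ne[w,a_j]=[g(w),g(a_j)]=e^{i\theta_j}[w,a_j].$$
So $a_j$ is fixed. The fixed space is therefore saturated, and equals $W$. ∎

## III. The Kalman decomposition for general Kerr networks

We first show that commutators generate all collective one-mode operators on some set of Kerr modes. We then use this to classify the operators that intertwine two networks, and deduce the decomposition.

### A. Collective operators

The *Kerr support* of a quadrature is the set of Kerr modes on which it has a nonzero component. For a set of modes $P=P_+\sqcup P_-$, define

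$$\Delta_P(F)=\sum_{j\in P_+}F(j)-\sum_{j\in P_-}F^\top(j).\tag{4}$$

This map preserves commutators.

The next proof differentiates the nonlinearity along a controlled direction, a familiar device for classical polynomial networks [20]. Its last step uses Groenewold's correction to the Poisson bracket [21].

**Lemma 3.1.** Write $\langle F,F'\rangle=-i[F,F']$. Let $\mathfrak l$ be a real Lie algebra of self-adjoint polynomials for this bracket, with $1\in\mathfrak l$ and $\langle H,\mathfrak l\rangle\subset\mathfrak l$. Let $w\in\mathfrak l$ be a quadrature with nonempty Kerr support. Then this support has a nonempty subset $P=P_+\sqcup P_-$ such that, after phase rotations of the modes in $P$,
$$\Delta_P(F)\in\mathfrak l\quad\text{for every self-adjoint }F\in\mathcal A_1.$$

*Proof:* We identify polynomials with their Weyl symbols. The symbol of $f_j(N_j)$ is $c_j(q_j^2+p_j^2)^{d_j}$ plus lower powers of $q_j^2+p_j^2$, where $c_j\neq0$ and $d_j\ge2$.

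*Step 1.* Choose a quadrature $\ell\in\mathfrak l$ whose Kerr support $P$ is nonempty, contained in that of $w$, and minimal. Rotate phases so that its component on $j\in P$ is $v_jp_j$ with $v_j>0$. Let $d=\max_{j\in P}d_j$. Bracketing $H$ with $\ell$ exactly $2d-2$ times shows that $\mathfrak l$ contains
$$Q=\sum_{j\in P,\ d_j=d}\omega_j\big((2d-1)q_j^2+p_j^2\big),\qquad\omega_j=c_jv_j^{2d-2}.$$
The map $\langle Q,\langle Q,\cdot\rangle\rangle$ multiplies the component of a quadrature on such a mode by $-4(2d-1)\omega_j^2$, and kills all other components. A polynomial in this map therefore extracts the part of $\ell$ with a given value of $|\omega_j|$. By minimality, $d_j=d$ and $|\omega_j|=\omega$ throughout $P$, and we may take $\ell=\sum_{j\in P}v_jp_j$.

*Step 2.* Put $\epsilon_j=\operatorname{sgn}c_j$ and
$$x_j=q_j/v_j,\qquad y_j=\epsilon_jp_j/v_j,\qquad\hbar_j=\epsilon_j/v_j^2.$$
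For a real polynomial $\varphi(x,y)$ let $D(\varphi)=\sum_{j\in P}\hbar_j^{-1}\varphi(x_j,y_j)$. Since $[x_j,y_j]=i\hbar_j$, the Moyal formula gives

$$\langle D(\varphi),D(\psi)\rangle=D(\{\varphi,\psi\})-\frac1{24}\sum_{j\in P}\hbar_j\{\varphi,\psi\}_3(x_j,y_j)+\cdots.\tag{5}$$

Here $\{\cdot,\cdot\}$ is the Poisson bracket, and $\{\cdot,\cdot\}_3$ is the third power of its bidifferential operator. The omitted terms contain at least five derivatives of each factor.

We have $\ell=D(y)$, and $\langle Q,\ell\rangle$ is a nonzero multiple of $D(x)$. Brackets with these two elements act, up to sign, as $\sum_j\partial_{x_j}$ and $\sum_j\partial_{y_j}$. The leading part of the Kerr terms on $P$ is $\omega D((x^2+y^2)^d)$. Taking $2d-2$ derivatives of $H$ thus gives $D((2d-1)x^2+y^2)$ and $D(x^2+(2d-1)y^2)$.

Let $\mathcal P_r$ denote the homogeneous polynomials of degree $r$ in $x,y$. The last two elements generate $D(\mathcal P_2)\cong\mathfrak{sl}_2(\mathbb R)$, which acts irreducibly on each $D(\mathcal P_r)$.

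Taking $2d-3$ derivatives of $H$ in $x$ gives a nonzero element of $D(\mathcal P_3)$ plus a quadrature. The space $\mathcal Q$ is a sum of $\mathfrak{sl}_2$-modules of dimension one or two, so the Casimir operator separates the two terms. Hence $D(\mathcal P_3)\subset\mathfrak l$. By (5),
$$\langle D(x^3),D(x^{r-1}y)\rangle=3D(x^{r+1}).$$
Induction on $r$ now gives $D(\varphi)\in\mathfrak l$ for every $\varphi$.

*Step 3.* Again by (5),
$$\langle D(x^4),D(y^3)\rangle=12D(x^3y^2)-6\sum_{j\in P}\hbar_jx_j.$$
So $\sum_j(\hbar_j-c\hbar_j^{-1})x_j\in\mathfrak l$ for every real $c$. Choose $c$ to cancel one coefficient. By minimality of $P$, all coefficients vanish. Thus $v_j$ is constant on $P$, and we rescale $\ell$ so that $v_j=1$.

Transposition sends the symbol $\varphi(q,p)$ to $\varphi(q,-p)$. Hence $D=\Delta_P$, with $P_\pm=\{j:\epsilon_j=\pm1\}$. ∎

A *passive transformation* is a unitary operator that fixes the vacuum and acts on the annihilation operators by a unitary matrix.

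**Lemma 3.2.** (i) If $\Gamma_1,\dots,\Gamma_r$ are distinct passive transformations and $\sum_sZ_s\Gamma_s=0$ with polynomials $Z_s$, then every $Z_s$ is zero.

(ii) A polynomial in the modes of $P$ that commutes with all $\Delta_P(F)$, $F\in\mathcal A_1$, is a scalar.

*Proof:* (i) Use the Bargmann representation, in which $\Gamma_se^{\lambda^\top z}=e^{(u_s\lambda)^\top z}$ for distinct unitary matrices $u_s$. The identity extends from $\mathcal F$ to power series. In terms of normal symbols it gives
$$\sum_sZ_s(z,u_s\lambda)\,e^{(u_s\lambda)^\top z}=0.$$
For generic $\lambda$ the exponents are distinct, so their polynomial coefficients vanish.

(ii) Let $\zeta$ be the leading homogeneous part of the symbol. Its Poisson bracket with $\Delta_P(q^r)$ vanishes, so $\sum_j\pm q_j^{r-1}\partial_{p_j}\zeta=0$ for all $r\ge1$. The Vandermonde determinant gives $\partial_{p_j}\zeta=0$. Using $\Delta_P(p^r)$ gives $\partial_{q_j}\zeta=0$ in the same way. ∎

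### B. Intertwiners

Consider two networks as in Definition 2.3. For a matrix $X$ from $\mathcal H'$ to $\mathcal H$, put $\delta X=HX-XH'$. Let $\mathcal R(X)$ be the set of pairs $(F,F')\in\mathcal A\times\mathcal A'$ such that

$$F\,\delta^rX=(\delta^rX)F',\qquad F^*\,\delta^rX=(\delta^rX)F'^*\qquad(r\ge0).\tag{6}$$

This is a unital $*$-algebra. By the Leibniz rule, it is invariant under commutators with $(H,H')$. The same rule shows that a space of pairs which has this invariance and satisfies (6) for $r=0$ lies in $\mathcal R(X)$.

An *intertwiner* is a bounded $X$ with $(L_k,L_k')\in\mathcal R(X)$ for all $k$. For $X\ne0$ we have

$$(c,c')\in\mathcal R(X),\ \ c,c'\in\mathbb C\quad\Longrightarrow\quad c=c'.\tag{7}$$

Let $V(X)$ be the space of pairs of quadratures in $\mathcal R(X)$. Call Kerr modes $j\in K$ and $j'\in K'$ *matched* if $(e^{i\theta}a_j,a'_{j'})\in\mathcal R(X)$ for some $\theta$.

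Apply (7) to the commutator of a matched pair with $(w,w')\in V(X)$. It follows that $a'_{j'}\mapsto e^{i\theta}a_j$ carries the component of $w'$ on $j'$ to the component of $w$ on $j$. In particular, this pair of components lies in $V(X)$, and each mode has at most one partner.

**Lemma 3.3.** Let $X\ne0$ be an intertwiner. Suppose that some element of $V(X)$ has a component on an unmatched Kerr mode of either network. Then $X$ is a finite sum of nonzero intertwiners, each with more matched pairs than $X$.

*Proof:* *Step 1.* After subtracting matched components, we may assume that the Kerr support of the given element contains only unmatched modes. Regard the two networks as one, with Hamiltonian $H+H'$. Apply Lemma 3.1 to the sums $F+F'$, where $(F,F')$ runs over the self-adjoint pairs in $\mathcal R(X)$.

We obtain sets $P$ and $P'$ of unmatched modes, not both empty, such that

$$(\Delta_P(F),\Delta_{P'}(F))\in\mathcal R(X)\qquad(F\in\mathcal A_1),\tag{8}$$

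at first up to additive constants. Commutators remove the constants, and every element of $\mathcal A_1$ is a commutator. So (8) holds exactly.

*Step 2.* Let $\chi$ be a polynomial with $\chi(0)=1$ and $\chi(1)=\dots=\chi(R)=0$. Then

$$a^{*u}\chi(a^*a)a^v/\sqrt{u!\,v!}\tag{9}$$

agrees with $E_{uv}$ in all rows and columns of index at most $R$. Therefore $\Delta_P(E_{uv})X=X\Delta_{P'}(E_{uv})$, an identity between bounded operators. As $\mu\to\infty$,
$$\Delta_P(E_{u\mu})\Delta_P(E_{\mu v})\longrightarrow\sum_{j\in P_+}E_{uv}(j)\quad\text{weakly},$$
because every other term of the product contains a matrix unit with an index $\mu$.

Hence $X$ intertwines the sums over $P_+$ and $P_+'$, and likewise those over $P_-$ and $P_-'$. By strong limits this holds with any bounded one-mode operator in place of $E_{uv}$. The identity operator gives $|P_\pm|=|P'_\pm|$. Exponentiation shows that $X$ intertwines the tensor powers of each one-mode unitary, separately for the two signs.

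We now use Schur–Weyl duality for Hilbert spaces [22]: a bounded operator that commutes with $u^{\otimes r}$ for all unitaries $u$ is a linear combination of permutations of the factors. It gives
$$X=\sum_\pi X_\pi,\qquad X_\pi=\Gamma_\pi\otimes Y_\pi.$$
Here $\pi$ runs over the bijections $P'\to P$ that respect the signs, $\Gamma_\pi$ relabels the modes, and $Y_\pi$ is a bounded operator between the remaining modes.

*Step 3.* Let $\mathcal M_\pi$ be the span of the matrices $Z\Gamma_\pi\otimes Y$, where $Z$ is a polynomial in the modes of $P$ and $Y$ is any matrix. Each $\mathcal M_\pi$ is stable under multiplication by polynomials on both sides. Their sum is direct, by Lemma 3.2(i) applied to each entry in the remaining modes. So (6) holds for each $X_\pi$ separately, and $\mathcal R(X)\subset\mathcal R(X_\pi)$.

Each entry of $\delta^rX_\pi$ in the remaining modes has the form $Z\Gamma_\pi$. By (8), $Z$ commutes with all $\Delta_P(F)$, and by Lemma 3.2(ii) it is a scalar. Thus every $\delta^rX_\pi$ is of the form $\Gamma_\pi\otimes Y$. Consequently each nonzero $X_\pi$ matches $j'\in P'$ with $\pi(j')$, in addition to the pairs matched by $X$. ∎

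For an isomorphism $g$, let $\mathcal I_g$ be the space of bounded $X$ with $g(w)X=Xw$ for all $w\in W'$. Since $\mathcal F$ is a core for every quadrature, an equivalent condition is $e^{ig(w)}X=Xe^{iw}$ for all $w\in W'$.

**Lemma 3.4.** Every intertwiner belongs to $\sum_g\mathcal I_g$, where $g$ runs over the isomorphisms.

*Proof:* By repeated use of Lemma 3.3, we may assume that $X\ne0$ and that every Kerr mode on which $V(X)$ has a component is matched.

Let $j,j'$ be matched, with the phase rotated away. Then $\mathcal R(X)$ contains all pairs $(F(j),F(j'))$ with $F\in\mathcal A_1$. Take the commutator of $(H,H')$ with $(p_j,p'_{j'})$ and subtract such a pair. This gives
$$\big([(f_j-f'_{j'})(N_j),p_j]+\lambda,\ \lambda'\big)\in\mathcal R(X),$$
with $\lambda,\lambda'$ linear. If $f_j\neq f'_{j'}$, their difference has degree $e\ge2$. Then $2e-1$ further commutators with $(p_j,p'_{j'})$ give $(c,0)$ with $c\ne0$, contrary to (7). So $f_j=f'_{j'}$.

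It follows that, for $(w,w')\in V(X)$, the Kerr part of $([H,w],[H',w'])$ lies in $\mathcal R(X)$. Hence $V(X)$ is invariant under $(i[H_2,\cdot],i[H_2',\cdot])$.

A nonzero quadrature maps $\mathcal F$ onto a dense subspace. As $X$ is bounded and nonzero, $V(X)$ contains no pair with exactly one zero member. It is therefore the graph of a linear bijection $g$ between two saturated subspaces that contain the port quadratures.

By (7), $g$ preserves commutators. It also intertwines the maps of Definition 2.2, with Kerr modes paired by the matching. So it carries $W'$ onto $W$, and its restriction is an isomorphism with $X\in\mathcal I_g$. ∎

### C. The decomposition

Let $W^\perp$ be the space of quadratures that commute with $W$. It is saturated, by the Jacobi identity.

**Theorem 3.1.** Every Kerr network has a real symplectic change of coordinates to variables $(q_h,p_h,x_{co},x_{\bar c\bar o})$ with the following properties. The Kerr modes are unchanged; those in $K_o$ belong to $x_{co}$, and the others to $x_{\bar c\bar o}$. Moreover,
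$$W=\operatorname{span}(x_{co},p_h),\qquad W^\perp=\operatorname{span}(x_{\bar c\bar o},p_h).$$
The $L_k$ depend only on $x_{co}$ and $p_h$. With symmetric ordering and real matrices $M_0,\dots,M_3$,

$$H=H_{co}(x_{co})+H_{\bar c\bar o}(x_{\bar c\bar o})+p_h^\top\big(M_0p_h+M_1x_{co}+M_2x_{\bar c\bar o}+M_3q_h\big).\tag{10}$$

*Proof:* Each Kerr mode lies in $W$ or in $W^\perp$. Choose a basis $p_h$ of $W\cap W^\perp$. Choose complements of this intersection in $W$ and in $W^\perp$ that contain the respective Kerr modes. They are nondegenerate and commute with each other. Take canonical bases $x_{co}$ and $x_{\bar c\bar o}$ that include the Kerr modes, and complete them by variables $q_h$ conjugate to $p_h$.

Invariance of $W\cap W^\perp$ under $i[H_2,\cdot]$ excludes all terms of $H_2$ containing $q_h$, except those of type $p_hq_h$. Invariance of $W$ excludes terms of type $x_{co}x_{\bar c\bar o}$. ∎

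Let $\mathcal N_0$ be the von Neumann algebra generated by the bounded functions of $p_h$ and all bounded operators on the modes $x_{\bar c\bar o}$. By Witt's theorem, each $g\in G$ extends to a symplectic map of $\mathcal Q$. So there is a Gaussian unitary $U_g$ with $U_gwU_g^*=g(w)$ for $w\in W$.

**Theorem 3.2.** For every Kerr network, the uncontrollable operators form the von Neumann algebra

$$\mathcal N=\bigoplus_{g\in G}U_g\,\mathcal N_0,\tag{11}$$

where the sum is a direct sum of vector spaces. They are exactly the intertwiners of the network with itself. For $X\in\mathcal N$ and every $\alpha$,
$$\mathcal T_t^\alpha(X)=e^{iHt}Xe^{-iHt}.$$

*Proof:* The commutant of $\{e^{iw}:w\in W\}$ is $\mathcal N_0$. Hence $\mathcal I_g=U_g\mathcal N_0$. Each element of $\mathcal I_g$ is the tensor product of the passive transformation defined by $g$ on the modes $K_o$ with an operator on the other modes. These passive transformations are linearly independent, by Lemmas 2.2 and 3.2(i). The sum in (11) is therefore direct and weakly closed, and it is a $*$-algebra.

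Let $X\in\mathcal N$. Then $X_t=\mathcal T^\alpha_t(X)$ does not depend on $\alpha$, so $\dot X_t=\mathcal L_\alpha(X_t)$ for all $\alpha$. Varying $\alpha$ shows that $X_t$ commutes with all $L_k$ and $L_k^*$. The dissipative part of (2) then vanishes, and $\dot X_t=i\delta X_t$. Differentiating entrywise at $t=0$ shows that every $\delta^rX$ commutes with $L_k$ and $L_k^*$. Thus $X$ is an intertwiner. By Lemma 3.4, every intertwiner lies in the sum (11).

Conversely, let $X\in\mathcal I_g$. Conjugation by $e^{iH_2t}$ preserves $\mathcal I_g$, by Definition 2.3(i). The unitary group generated by the Kerr terms in $K_o$ commutes with $\mathcal I_g$, by (iii). The group generated by the other Kerr terms commutes with all $e^{iw}$, $w\in W$, so it too preserves $\mathcal I_g$ under conjugation.

Trotter's product formula [18] now gives $X_t:=e^{iHt}Xe^{-iHt}\in\mathcal I_g$ for all real $t$. By (ii), $X_t$ commutes with $L_k$ and $L_k^*$. Hence it solves $\dot X_t=\mathcal L_\alpha(X_t)$ for every $\alpha$. Lemma 2.1 gives $\mathcal T_t^\alpha(X)=X_t$, and iteration gives $X\in\mathcal N$. ∎

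**Corollary 3.1.** If $W=\mathcal Q$, then $\mathcal N$ is isomorphic to the group algebra of $G$. That is,
$$\mathcal H=\bigoplus_\tau\mathbb C^{d_\tau}\otimes\mathcal K_\tau,\qquad\mathcal N=\bigoplus_\tau\mathbb C^{d_\tau\times d_\tau}\otimes1,$$
where $\tau$ runs over the irreducible representations of $G$, and $d_\tau$ is the dimension of $\tau$. There is a DFS of dimension at least two if and only if $G$ is nonabelian.

*Proof:* Here $\mathcal N_0=\mathbb C$. A finite symplectic group fixes a pure Gaussian state. Choose the phases of the $U_g$ so that they fix its state vector. They then form a representation of $G$, and by (11) they are linearly independent. ∎

**Remark 3.1.** The dynamics acts on $\mathcal N$ by automorphisms, so the centre of $\mathcal N$ is a QMFS. So are the variables $p_h$, by (10). For $K=\emptyset$ the group $G$ is trivial, and (11) is the algebra of the DF modes and QND variables of [1], in agreement with [8].

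## IV. Observability and controllability of passive Kerr networks

A network is *passive* if $H_2=\sum_{j,l}h_{jl}a_j^*a_l$ and each $L_k$ is a combination of annihilation operators.

In general, $W$ is spanned by the real and imaginary parts of the $L_k$, of the $a_j$ with $j\in K_o$, and of their iterated commutators with $H_2$. In the passive case all these operators are combinations of annihilation operators. Thus $q_h,p_h$ are absent, and the two remaining blocks of (10) do not interact. We therefore assume $W=\mathcal Q$.

The same description shows that isomorphisms of passive networks preserve the span of the annihilation operators. We take the $U_g$ to be the corresponding passive transformations. For $g\in G$ they commute with $H$, $N$ and the $L_k$.

An operator has *charge* $c$ if it changes the total photon number by exactly $c$. A space of operators is *graded* if it is spanned by elements of definite charge. The next lemma is von Neumann's bicommutant argument, adapted to this grading.

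**Lemma 4.1.** Let $\mathcal E$ be a finite direct sum of copies of $\mathcal F$, and let $\mathcal C$ be a graded unital $*$-algebra of operators on $\mathcal E$. Let $T$ be a finite matrix that commutes with every bounded operator commuting with $\mathcal C$. Then, on each finite-dimensional subspace of $\mathcal E$, $T$ agrees with an element of $\mathcal C$.

*Proof:* Take vectors $\psi_1,\dots,\psi_s$ of definite photon number. Shift the gradings of the summands of $\mathcal E^s$ so that $\Psi=(\psi_1,\dots,\psi_s)$ is homogeneous. Then $\mathcal C\Psi$ is a graded subspace of $\mathcal E^s$, and all homogeneous parts are finite-dimensional. The orthogonal projection $\Pi$ onto its closure therefore maps $\mathcal E^s$ onto $\mathcal C\Psi$ and commutes with $\mathcal C$. The blocks of $\Pi$ commute with $T$. Hence $T\Psi=\Pi T\Psi\in\mathcal C\Psi$. ∎

### A. Observability

An *output correlation function* of an initial state $\rho$ is obtained as follows. Apply finitely many of the evolutions of Lemma 2.1 and of the maps $\rho\mapsto L_k\rho$ and $\rho\mapsto\rho L_k^*$, in any order, and take the trace. These are the time- and normally ordered moments of the output field, with the known input amplitude subtracted [23].

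**Theorem 4.1.** Consider a passive Kerr network with $W=\mathcal Q$. Two initial states supported in some $\mathcal F_R$ have the same output correlation functions if and only if they have the same average $|G|^{-1}\sum_gU_g\rho U_g^*$.

*Proof:* The correlation functions are unchanged by $\rho\mapsto U_g\rho U_g^*$, which proves sufficiency.

A matrix with rapidly decreasing entries is a combination of positive matrices of the same kind. By (3), the evolution preserves this class with locally uniform bounds. So the correlation functions are smooth in the times.

Their derivatives at time zero determine $\operatorname{tr}\rho F$ for all $F$ in the smallest space that contains $1$ and is invariant under all $\mathcal L_\alpha$, $F\mapsto FL_k$ and $F\mapsto L_k^*F$. Varying $\alpha$ shows that this space is invariant under multiplication by $L_k$ and $L_k^*$ on both sides. By (2), it is then invariant under $[H,\cdot]$. By the Leibniz rule, it contains the unital $*$-algebra $\mathcal C$ generated by the $L_k$ and their iterated commutators with $H$.

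The algebra $\mathcal C$ is graded. The bounded operators commuting with it are the intertwiners, that is, the combinations of the $U_g$. By Lemma 4.1, the correlation functions determine $\operatorname{tr}\rho T$ for every finite matrix $T$ commuting with the $U_g$. These numbers determine the average. ∎

### B. Controllability

We now neglect the dissipative part of (2), as in the limit of weakly coupled and strongly driven ports. The *propagators* are the operators
$$e^{-it_r(H+H_{\alpha_r})}\cdots e^{-it_1(H+H_{\alpha_1})},\qquad t_1,\dots,t_r\ge0.$$

A network is *connected* if $K\ne\emptyset$ and its only saturated subspaces are $0$ and $\mathcal Q$. For a passive network in which all modes are Kerr modes, this says that the graph of $(h_{jl})$ is connected.

Let $\mathfrak g$ be the complex Lie algebra generated by $H$ and the $L_k,L_k^*$. For a passive network it is graded and closed under adjoints. To pass from associative algebras to this Lie algebra, we label one mode by moving it to a very high level. Commutators then reproduce products.

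**Lemma 4.2.** Consider a connected passive network with some $L_k\ne0$. Every finite matrix $T$ that commutes with the $U_g$, $g\in G$, agrees on each $\mathcal F_R$ with an element of $\mathfrak g$.

*Proof:* Let $\hat{\mathfrak g}$ be the set of linear maps of $\mathcal F$ that agree on each $\mathcal F_R$ with an element of $\mathfrak g$. It is a Lie algebra. It contains any map that agrees on each $\mathcal F_R$ with one of its elements. We must show that $T\in\hat{\mathfrak g}$.

*Step 1: collective operators.* We have $1\in\mathfrak g$, because some $[L_k,L_k^*]$ is positive. Some quadrature in $\mathfrak g$ has nonempty Kerr support. Otherwise the quadratures in $\mathfrak g$ would form a nonzero proper saturated subspace. Lemma 3.1 therefore gives $\Delta_P(\mathcal A_1)\subset\mathfrak g$ for some $P$.

Transposition reverses charge. For $F$ of nonzero charge, the two sums in (4) thus lie in $\mathfrak g$ separately. Such $F$ generate $\mathcal A_1$ as a Lie algebra. Replacing $P$ by a nonempty one of $P_\pm$, we obtain
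$$\Delta(F):=\sum_{j\in P}F(j)\in\mathfrak g\qquad(F\in\mathcal A_1).$$
By (9), $\Delta(E_{uv})\in\hat{\mathfrak g}$.

*Step 2: products.* For a family $X=(X_j)_{j\in P}$ of polynomials and finite one-mode matrices $S,S'$, write
$$(S|X|S')=\sum_{j\in P}S(j)X_jS'(j).$$
Let $\mathcal D$ be the space of families for which all these operators lie in $\hat{\mathfrak g}$. By Step 1, it contains the families $(F(j))_{j\in P}$ with $F\in\mathcal A_1$.

We claim that $\mathcal D$ is closed under componentwise products. Let $X,Y\in\mathcal D$. Choose $u_0$ such that $Y_jS'(j)=\sum_{u\le u_0}E_{uu}(j)Y_jS'(j)$ for all $j$. On a given $\mathcal F_R$, for large $\mu$,

$$(S|XY|S')=\sum_{u\le u_0}\big[(S|X|E_{u\mu}),\,(E_{\mu u}|Y|S')\big].\tag{12}$$

Indeed, $(S|X|E_{u\mu})$ vanishes on $\mathcal F_R$, so only one order of each commutator contributes. The $j$th term of $(E_{\mu u}|Y|S')$ leaves mode $j$ at level $\mu$, and all other modes below a bound independent of $\mu$. Only the $j$th term of $(S|X|E_{u\mu})$ acts nontrivially on the result. This proves (12) and the claim.

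*Step 3: commutators with $\mathfrak g$.* For $Z\in\mathfrak g$ write $Z=\sum_{r,s}a_j^{*r}a_j^sZ_j^{rs}$, where $Z^{rs}_j$ does not involve mode $j$. The same reasoning gives, on $\mathcal F_R$ and for all large $\mu,\nu$,
$$\big[\Delta(E_{u\nu}),[Z,\Delta(E_{\mu v})]\big]=\sum_{r,s}\langle\nu|a^{*r}a^s|\mu\rangle\sum_{j\in P}E_{uv}(j)Z_j^{rs}-\langle\nu|\mu\rangle\,\Delta(E_{uv})Z.$$
The functions $\langle\nu|a^{*r}a^s|\mu\rangle$ are linearly independent on every quadrant $\mu,\nu\ge\mu_0$. To see this, fix $r-s$; the functions are then a common factor times polynomials in $\mu$ of distinct degrees. A linear combination of the displayed identities therefore isolates any term with $(r,s)\ne(0,0)$. Hence $Z^{rs}\in\mathcal D$ for these $(r,s)$.

For $X\in\mathcal D$,
$$(S|[Z,X]|S')=[Z,(S|X|S')]-\sum_j[Z,S(j)]X_jS'(j)-\sum_jS(j)X_j[Z,S'(j)].$$
Here $[Z,S(j)]=\sum_{(r,s)\ne(0,0)}[a^{*r}a^s,S](j)\,Z_j^{rs}$, and similarly for $S'$. By Step 2, all terms on the right lie in $\hat{\mathfrak g}$. Thus $[Z,X]\in\mathcal D$.

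*Step 4: the commutant.* Let $\mathcal C$ be the smallest unital algebra of families that contains $(a_j)_{j\in P}$ and $(a_j^*)_{j\in P}$ and is invariant under commutators with $\mathfrak g$. It is a graded $*$-algebra on $\bigoplus_{j\in P}\mathcal F$. By Steps 2 and 3, $\mathcal C\subset\mathcal D$.

Let $Y$ be the $(j,l)$ block of a bounded operator commuting with $\mathcal C$. Then $X_jY=YX_l$ for all $X\in\mathcal C$. So $Y$ is an intertwiner between the networks with Hamiltonian $H$ and single coupling operators $a_l$ and $a_j$. Both have $W=\mathcal Q$, by connectedness.

Lemma 3.4 gives $Y=\sum_gc_gU_g$, where the $U_g$ are passive transformations that implement isomorphisms of these two networks. Fix $g$ with $c_g\ne0$. By Lemma 3.2(i),
$$X_j=U_gX_lU_g^*\qquad(X\in\mathcal C).$$

Apply this to $X$ and to $[w,X]$, where $w$ is a port quadrature of the original network. It follows that $\lambda=w-g(w)$ commutes with every $X_j$. Then $e^{i\lambda}$ is an intertwiner of the network $(H,a_j)$ with itself. By Lemma 3.4, it is a combination of passive transformations, so it maps the vacuum to a multiple of itself. This forces $\lambda=0$. Hence $g$ fixes the original ports, and $g\in G$.

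*Step 5.* By Step 4, the constant family $(T)_{j\in P}$ commutes with every bounded operator commuting with $\mathcal C$. Given $R$, Lemma 4.1 provides $X\in\mathcal C$ with $X_j=T$ on $\mathcal F_R$ for all $j$. Let $S=\sum_{u\le u_1}E_{uu}$ with $u_1$ large. Then $(S|X|S)=|P|\,T$ on $\mathcal F_R$. Hence $T\in\hat{\mathfrak g}$. ∎

**Theorem 4.2.** Consider a connected passive Kerr network with some $L_k\ne0$, with losses neglected. A unitary operator on $\mathcal H$ is a strong limit of propagators if and only if it commutes with $U_g$ for all $g\in G$. In particular, the following are equivalent:

(i) the network is universal, that is, the propagators are strongly dense in the unitary group;

(ii) every uncontrollable operator is a scalar;

(iii) $G$ is trivial.

*Proof:* The propagators commute with the $U_g$, which proves necessity.

Let $\mathcal G$ be the strong closure of the set of propagators in the unitary group. It is a semigroup. Since $H$ commutes with $N$, it has an orthonormal basis of eigenvectors. By recurrence, $e^{itH}\in\mathcal G$ for all real $t$. As $t\downarrow0$, the operators $tH+H_\alpha$ converge to $H_\alpha$ on the common core $\mathcal F$. So their exponentials converge strongly [18], and $e^{-iH_\alpha}\in\mathcal G$.

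Thus $\mathcal G$ contains the group generated by the flows of $H$ and of the port quadratures. These flows act smoothly on the Schwartz space. A finite product $\gamma(s)$ of such flows, with times that are polynomials in $s$ vanishing at $0$, therefore has a Taylor expansion on $\mathcal F$ with coefficients in $\mathcal A$.

Consider the self-adjoint $Z$ for which some such product satisfies
$$\gamma(s)=1+is^rZ+O(s^{r+1})\quad\text{with }r\ge1.$$
They form a real Lie algebra. Sums come from $\gamma_1(s^{r_2})\gamma_2(s^{r_1})$, real multiples from rescaling and inversion, and brackets from group commutators. Hence every self-adjoint element of $\mathfrak g$ occurs.

Let $T$ be a self-adjoint matrix supported in $\mathcal F_R$ and commuting with the $U_g$. By Lemma 4.2, some $Z\in\mathfrak g$ agrees with $T$ on $\mathcal F_{2R}$. Discard the components of $Z$ with charge outside $[-R,R]$. Then both $Z$ and $Z^*$ agree with $T$ on $\mathcal F_R$, and we replace $Z$ by $(Z+Z^*)/2$. The corresponding product satisfies
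$$\gamma(s)\psi=e^{is^rT}\psi+O(s^{r+1}),$$
uniformly for unit vectors $\psi\in\mathcal F_R$. This subspace is invariant under $e^{itT}$. A telescoping sum therefore gives $\gamma(M^{-1/r})^M\to e^{iT}$ on $\mathcal F_R$ as $M\to\infty$.

Finally, a unitary operator commuting with the $U_g$ equals $e^{iB}$, where $B$ is bounded, self-adjoint and commutes with them. Its compressions $B_R$ to $\mathcal F_R$ also commute with the $U_g$, and $e^{iB_R}\to e^{iB}$ strongly. Choose elements of $\mathcal G$ within $1/R$ of $e^{iB_R}$ on $\mathcal F_R$. They converge strongly to $e^{iB}$.

The three equivalences now follow from Corollary 3.1. ∎

**Remark 4.1.** Theorem 4.2 gives no bound on time or drive amplitude. Passivity cannot simply be omitted from it. Take
$$H=N_1^2-N_2^2+i(a_1a_2-a_1^*a_2^*),\qquad L=a_1-a_2^*.$$
This network is connected, and $G$ is trivial because $f_1\ne f_2$. However, the antiunitary operator that swaps the modes and conjugates in the number basis changes the sign of every $H+H_\alpha$. It commutes with all propagators, so they are not dense.

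## V. Applications

**Example 5.1.** We add nonlinearities to the opto-mechanical system of [1, Sec. V]. Two optical modes are coupled to a damped mechanical mode, with $L=\sqrt\kappa\,a_3$. In the red-detuned regime,
$$H_2=\omega N+\tfrac12\sum_{j=1,2}\lambda_j(a_j^*a_3+a_3^*a_j),\qquad\lambda_1,\lambda_2>0.$$
The linear system has a dark mode proportional to $\lambda_2a_1-\lambda_1a_2$.

(i) If only the mechanical mode is nonlinear, $W$ is unchanged and the dark mode survives.

(ii) If an optical mode is nonlinear, however weakly, then $W=\mathcal Q$. The group $G$ is trivial unless both optical modes are nonlinear, with $f_1=f_2$ and $\lambda_1=\lambda_2$. In that case $\mathcal N$ is spanned by $1$ and the swap of the optical modes. Only the photon-number parity of the dark mode remains protected.

(iii) With three identical nonlinear optical modes, equally coupled, $G=S_3$ and $\mathcal N\cong\mathbb C\oplus\mathbb C\oplus\mathbb C^{2\times2}$. The two dark oscillators of the linear model are reduced to one decoherence-free qubit and a conserved sector label.

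In the phase-shift regime the network is active, with $H_2=\omega N_3+(\lambda_1q_1+\lambda_2q_2)q_3$. For $K=\{1\}$ we find $W=\operatorname{span}(q_1,p_1,q_3,p_3,q_2)$, and $G$ is trivial. By Theorem 3.2, the uncontrollable operators are exactly the bounded functions of the QND variable $q_2$.

**Example 5.2.** On a finite connected graph, consider the Bose–Hubbard model
$$H=\omega N+J\sum_{\{j,l\}\ \mathrm{edge}}(a_j^*a_l+a_l^*a_j)+\eta\sum_jN_j^2,\qquad L=\sqrt\kappa\,a_1,$$
with real $J,\eta\ne0$ and $\kappa>0$. In Definition 2.3, $\sigma$ must be a graph automorphism that fixes vertex $1$. The phases agree along edges and vanish at vertex $1$, so they all vanish. Hence $G$ is the group of automorphisms that fix the driven vertex. By Theorem 4.2, the lossless model is universal exactly when this group is trivial.

Now join a new driven vertex to all vertices of an arbitrary graph. Then $G$ is the automorphism group of that graph. So deciding whether $\mathcal N=\mathbb C$, which is a rank test for linear systems, contains the graph automorphism problem for Kerr networks.

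In particular, take the Frucht graph, which is $3$-regular with twelve vertices and has no nontrivial automorphism [24]. For $\eta=0$, the resulting network has eleven dark modes. For any $\eta$, the classical equations started from rest keep the twelve amplitudes equal under every drive. Nevertheless, for every $\eta\ne0$, the single drive approximates every unitary operation on the thirteen lossless quantum oscillators.

## VI. Conclusion

We have obtained the Kalman decomposition for linear quantum systems with on-site polynomial nonlinearities in the photon number. It consists of a four-block form computed by linear algebra and a finite group that permutes the nonlinear modes. Together these account for every bounded uncontrollable operator. In connected passive networks without loss, the finite group is also the only obstruction to universal control. Control times, control in the presence of loss, and the reachable sets of active networks are not determined here.
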